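Claude

*Autonomous unpublished manuscript*

UDC 517.984

# On ballistic propagation on temporal trees with reversible Markov or independent coefficients

The problem of bringing a system with aftereffect to rest with the least energy goes back to N. N. Krasovskii [1]. For an equation of neutral type it was solved by A. L. Skubachevskii [2]. S. A. Buterin [3, 4] posed it on finite temporal trees, whose branches are the possible scenarios of the process. In [5] he considered the system
$$\ell y(t):=y'(t)+by(t)=u(t),\tag{1}$$
in which $b$ is drawn anew from a countable set at integer times. The scenarios form an infinite tree of finite height. The expected energy generates on it a self-adjoint operator with Kirchhoff-type conditions weighted by probabilities.

This is a Sturm–Liouville operator with random coefficients whose quadratic form is restricted to functions that do not anticipate the future. Its equation is the Hamiltonian system of stochastic linear-quadratic control [6]. Eigenvalues of such systems on bounded intervals were studied in [7, 8]. Here we take an unbounded horizon, for which earlier work suggests two opposite pictures.

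Along a single scenario, disorder stops waves. If the potential is a Morse function of Brownian motion on a compact manifold, the Sturm–Liouville operator on the line almost surely has pure point spectrum, by the theorem of Gol'dsheid, Molchanov and Pastur [9]. This excludes ballistic motion [10].

On trees, waves can propagate. For the Anderson model on a regular tree, time-averaged ballistic transport was proved at weak disorder in [11] and throughout the absolutely continuous spectrum in [12], although strong disorder localizes. For trees with finitely many cone types, absolutely continuous spectrum was studied in [13, 14], and time-averaged transport on universal covers of finite graphs in [15]. The stronger property that an asymptotic velocity exists is familiar from periodic media [16].

In this note we define the operator of [5] for an arbitrary filtration, so that the tree may branch continuously. We then treat two classes of bounded scalar coefficients: functions of a stationary ergodic reversible Markov process in continuous time, which include the potentials of [9], and the independent identically distributed coefficients of [5]. In both classes, **at any strength of disorder, the spectrum is purely absolutely continuous and every state moves away from the root with a positive asymptotic velocity**, for which we give a formula. No time averaging is involved. The state space is arbitrary, and no spectral gap or smoothness is assumed.

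The argument uses conservation of flux along the tree, as in [12]. We combine it with a Perron–Frobenius bound of the kind found in [17] for the quadratic vector equation.

&nbsp;

Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration on a probability space $\Omega$ satisfying the usual conditions, and put $\mathsf E_t=\mathsf E[\,\cdot\,|\mathcal F_t]$. Let $\mathcal H$ be the Hilbert space of progressively measurable complex processes with
$$(y,z)=\mathsf E\int_0^\infty y\bar z\,dt.$$
Let $W$ consist of the $y\in\mathcal H$ with locally absolutely continuous paths and $y'\in\mathcal H$, and let $W_0=\{y\in W:y(0)=0\}$. By $\mathcal H_c$ we denote the dense set of bounded processes that vanish after some nonrandom time.

For bounded progressively measurable $b$ and $q$, with $b$ complex and $q$ real, put
$$h(y,z)=(\ell y,\ell z)+(qy,z),\qquad h_\lambda(y,z)=h(y,z)-\lambda(y,z).$$
For $q=0$, the quantity $h(y,y)$ is the expected energy of the control in (1). On $W_0$ the form $h$ is densely defined, closed and bounded below. Let $H$ be its self-adjoint operator, $\mu_0=\inf\sigma(H)$ and $R_\lambda=(H-\lambda)^{-1}$. We always write $\lambda=\mu+i\eta$.

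The Kirchhoff conditions take the following general form, which is the usual adjoint equation of stochastic control (cf. [6]).

**Lemma 1.** *Let $y\in W$ and $f\in\mathcal H$. Then $h(y,z)=(f,z)$ for all $z\in W_0$ if and only if*
$$Y(t):=\ell y(t)-\int_0^t(\bar b\,\ell y+qy-f)\,ds$$
*coincides for almost every $t$ with a martingale.*

We take $b=b(\theta_t)$ and $q=q(\theta_t)$. Here $b,q$ are bounded measurable functions on a probability space $(\Theta,p)$, and $\theta$ is a progressively measurable process such that each $\theta_t$ has law $p$. Put $\beta=\operatorname{Re}b$ and $\langle g\rangle=\int g\,dp$, and let $\|g\|_r$ be the norm in $L_r(p)$. We assume one of the following conditions.

**(C)** Up to null sets, $\mathcal F_0$ is generated by $\theta_0$. Moreover, $\mathsf E_s\,g(\theta_{s+t})=(e^{tA}g)(\theta_s)$ for $g\in L_2(p)$, where $A\le0$ is self-adjoint in $L_2(p)$ and its kernel consists of the constants.

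**(D)** The process $\theta$ is constant on each interval $[k,k+1)$, the values $\theta_0,\theta_1,\dots$ are independent, and $\{\mathcal F_t\}$ is its completed natural filtration.

Under (D), Lemma 1 gives the equation
$$-y''-2i(\operatorname{Im}b)y'+(|b|^2+q)y=f$$
between the integers, together with
$$\ell y(k-0)=\mathsf E_{k-1}\,\ell y(k+0),\qquad k\in\mathbb N.\tag{2}$$
For countable $\Theta$ and $q=0$, these are the differential expressions and vertex conditions of [5]. Prescribing $\theta_0$ then amounts to passing to a reducing subspace.

Let $\lambda\notin\sigma(H)$ and $\xi\in L_2(\Omega,\mathcal F_0)$. There is exactly one $y=\Psi_\lambda\xi\in W$ with $y(0)=\xi$ and $h_\lambda(y,z)=0$ for all $z\in W_0$. Indeed, $y-\xi e^{-t}$ is found by inverting $H-\lambda:W_0\to W_0^*$, which also shows that $\Psi_\lambda$ is holomorphic. The formula
$$\mathsf E\big[\Lambda_\lambda\xi\cdot\overline{z(0)}\big]=-h_\lambda(\Psi_\lambda\xi,z),\qquad z\in W,$$
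defines a holomorphic family of bounded operators $\Lambda_\lambda$ in $L_2(\Omega,\mathcal F_0)$. It satisfies
$$\operatorname{Im}\mathsf E[\Lambda_\lambda\xi\cdot\bar\xi]=\eta\|\Psi_\lambda\xi\|^2.\tag{3}$$
For $\lambda<\mu_0$, the process $\Psi_\lambda\xi$ is the optimal trajectory from $\xi$ for the cost $h_\lambda$, and $-\mathsf E[\Lambda_\lambda\xi\cdot\bar\xi]$ is the minimal cost.

**Lemma 2.** *Under (C), the operator $\Lambda_\lambda$ is multiplication by $M(\theta_0,\lambda)$, where $M(\cdot,\lambda)\in L_\infty(p)\cap D(A)$. The Weyl function $M$ is holomorphic outside $\sigma(H)$ with values in $L_\infty(p)$, and*
$$AM+M^2-2\beta M=q-\lambda.\tag{4}$$
*It is real for $\eta=0$, and $\operatorname{Im}M\ge0$ for $\eta>0$.*

**Theorem 1.** *Assume (C). Let $f\in\mathcal H$ satisfy $|f(t)|\le F(t)$, where $F$ is nonrandom, bounded and compactly supported. Then for all $\eta>0$, $\mu\in\mathbb R$ and $t\ge0$,*
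$$\big(\mathsf E|R_\lambda f(t)|^2\big)^{1/2}\le\int_0^\infty\min(t,r)F(r)\,dr.\tag{5}$$
*The spectrum of $H$ is purely absolutely continuous and equals $[\mu_0,\infty)$.*

The right-hand side of (5) does not depend on $\lambda$, on the coefficients or on the process.

Let $X$ be multiplication by $t$, the distance from the root, and let $\tau$ be the parameter of the group $e^{-i\tau H}$. We say that $H$ has *asymptotic velocity* $V:\mathbb R\to[0,\infty)$ if
$$\operatorname*{s-lim}_{\tau\to+\infty}\;e^{i\tau H}G(X/\tau)e^{-i\tau H}=G(V(H))\tag{6}$$
for every bounded continuous $G$ on $[0,\infty)$. The next theorem is the main result.

**Theorem 2.** *Assume (C). For almost every $\mu>\mu_0$, the limit $v_0=\lim_{\eta\downarrow0}\operatorname{Im}M(\cdot,\mu+i\eta)$ exists in $L_2(p)$ and is positive $p$-almost everywhere. The operator $H$ has asymptotic velocity*
$$V(\mu)=2\,\frac{\langle v_0^2\rangle}{\langle v_0\rangle}>0.\tag{7}$$
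*Moreover, for almost every $\mu>\mu_0$,*
$$2\sqrt{\big(\mu-\langle q+\beta^2\rangle\big)_+}\le V(\mu)\le2\sqrt{\mu-\operatorname{ess\,inf}q}.\tag{8}$$

Thus for $b=0$ waves are at least as fast as in the constant potential $\langle q\rangle$, however strong the disorder. For the tree of [5], continued to infinite height, we have the following counterpart.

**Theorem 3.** *Assume (D), and put $\psi=\Psi_\lambda1$ and $m(\lambda)=\mathsf E\Lambda_\lambda1$. The spectrum of $H$ is purely absolutely continuous. Its spectral measures are concentrated on the set where $m(\mu+i0)$ is finite and nonreal. The operator $H$ has asymptotic velocity given on this set by*
$$V(\mu)=\lim_{\eta\downarrow0}\frac{2\operatorname{Im}m(\lambda)}{\mathsf E\int_0^1|\psi|^2dt}>0.$$

In both cases, (6) and the positivity of $V$ give, for every $f\in\mathcal H$,
$$\lim_{c\downarrow0}\ \limsup_{\tau\to+\infty}\ \mathsf E\int_0^{c\tau}|(e^{-i\tau H}f)(t)|^2dt=0.$$
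Since $\Omega$ may be infinite, the resolvent need not be locally compact. Even the escape from bounded intervals therefore does not follow from the spectral type alone.

&nbsp;

*Proof of Lemma 1.* Elements $z\in W_0$ vanishing after a nonrandom time are dense in $W_0$. For them, integration by parts gives $h(y,z)-(f,z)=\mathsf E\int Y\bar z'dt$. If $Y$ is a martingale, this equals $\mathsf E[Y(T)\overline{z(T)}]=0$ for large $T$.

Conversely, take $z'=\xi(\chi_1-\chi_2)$, where $\xi$ is bounded and $\mathcal F_s$-measurable, and $\chi_1,\chi_2$ are bounded, compactly supported probability densities on $[s,\infty)$. We find that $\mathsf E_s\int\chi Y\,dt$ does not depend on the density $\chi$. Hence it is a martingale in $s$. It equals $Y(s)$ at each Lebesgue point of $Y:(0,\infty)\to L_2(\Omega)$. ∎

*Proof of Lemma 2.* Inside integrals over time, functions on $\Theta$ are evaluated along $\theta$. Let $M\in L_\infty(p)\cap D(A)$ be any solution of (4). Then $AM$ is bounded and $M(\theta_t)-\int_0^tAM\,ds$ is a martingale. For $y,z\in W$, Fubini's theorem therefore gives
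$$-\mathsf E[M(\theta_0)y(0)\overline{z(0)}]=\mathsf E\int_0^\infty\big(M\,(y\bar z)'+y\bar z\,AM\big)dt.$$
Substituting (4) and $(y\bar z)'=\ell y\,\bar z+y\,\overline{\ell z}-2\beta y\bar z$, we obtain
$$h_\lambda(y,z)=-\mathsf E[M(\theta_0)y(0)\overline{z(0)}]+\mathsf E\int_0^\infty(\ell y-My)(\overline{\ell z}-M\bar z)\,dt.\tag{9}$$

For $\lambda=-k^2$ and $M=n-k$, equation (4) reads
$$n=(2k-A)^{-1}(n^2-2\beta n+2k\beta-q).$$
The norm of $(2k-A)^{-1}$ in $L_\infty(p)$ is at most $1/(2k)$. For large $k>0$, the right-hand side is thus a contraction of the ball of radius $\|\beta\|_\infty+1$. For the resulting $M$, the process $y=\xi\exp\int_0^t(M-b)\,ds$ belongs to $W$ and satisfies $\ell y=My$. By (9), $y=\Psi_\lambda\xi$ and $\Lambda_\lambda\xi=M(\theta_0)\xi$.

The multiplication operators form a closed subspace isometric to $L_\infty(p)$, and $\mathbb C\setminus\sigma(H)$ is connected. By the identity theorem, $\Lambda_\lambda$ is a multiplication operator for all $\lambda\notin\sigma(H)$. Equation (4) also extends, since it can be written as
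$$M=(1-A)^{-1}(M+M^2-2\beta M-q+\lambda).$$
The remaining assertions follow from (3). ∎

*Proof of Theorem 1.* Fix $\lambda$ with $\eta>0$, and write $M=\rho+iv$ and $a=\rho-\beta$. The imaginary part of (4) is
$$(A+2a)v=-\eta.\tag{10}$$
For $C>2\|a\|_\infty$ we have $(C-A)v\ge\eta$, and hence $v\ge\eta/C$.

The operators $P_t=e^{t(A+2a)}$ are self-adjoint and preserve positivity. By (10), $P_tv\le e^{-\delta t}v$ with $\delta=\eta/\|v\|_\infty$. In particular, $\|P_t1\|_\infty$ decays exponentially. Integrating the Cauchy–Schwarz inequality $|P_tg|^2\le P_tv\cdot P_t(|g|^2/v)$ and using self-adjointness, we get
$$\|P_tg\|_2\le e^{-\delta t}\|g\|_2\le\|g\|_2.\tag{11}$$

Put
$$e_{s,t}=\exp\int_s^t(M-b)\,dr,\qquad \tilde e_{s,t}=\exp\int_s^t(M-\bar b)\,dr.$$
These have the same modulus. The Feynman–Kac formula gives
$$\mathsf E_s\big[|e_{s,t}|^2\chi(\theta_t)\big]=(P_{t-s}\chi)(\theta_s).\tag{12}$$

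Let $F$ vanish after time $T$. Using a progressively measurable version of the conditional expectation, define
$$g(s)=\mathsf E_s\int_s^\infty\tilde e_{s,r}f(r)\,dr,\qquad y(t)=\int_0^te_{s,t}\,g(s)\,ds.$$
Then $\ell y-My=g$, both processes are bounded on $[0,T]$, and
$$y(t)=e_{T,t}\,y(T),\qquad t\ge T.\tag{13}$$
Hence $y\in W_0$ by (12). For $z\in W_0$ put $\zeta=\overline{\ell z}-M\bar z$, so that $\bar z(r)=\int_0^r\tilde e_{s,r}\zeta(s)\,ds$. By (9) and Fubini's theorem,
$$h_\lambda(y,z)=\mathsf E\int_0^\infty g\zeta\,ds=(f,z).$$
Thus $y=R_\lambda f$.

By (12),
$$|g(s)|\le\int_s^\infty F(r)\,(P_{r-s}1)^{1/2}(\theta_s)\,dr.$$
Therefore (11) gives $\|g(s)\|_{L_4(\Omega)}\le\int_s^\infty F\,dr$. For $0\le\chi\in L_2(p)$, a second application of (11) and (12) gives
$$\mathsf E\big[|e_{s,t}g(s)|^2\chi(\theta_t)\big]=\mathsf E\big[|g(s)|^2(P_{t-s}\chi)(\theta_s)\big]\le\|g(s)\|^2_{L_4(\Omega)}\|\chi\|_2.$$
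Minkowski's inequality now yields
$$\big(\mathsf E[|y(t)|^2\chi(\theta_t)]\big)^{1/2}\le\|\chi\|_2^{1/2}\int_0^\infty\min(t,r)F(r)\,dr.\tag{14}$$
Taking $\chi=1$ proves (5).

For $f\in\mathcal H_c$, the function $(R_\lambda f,f)$ is consequently bounded in the upper half-plane, so the spectral measure of $f$ has a bounded density. Since $\mathcal H_c$ is dense, the spectrum is purely absolutely continuous.

Finally, if a real $\mu$ is outside $\sigma(H)$, then $M(\cdot,\mu)$ is real, and (9) gives $h_\mu\ge0$ on $W_0$. Hence $\mu<\mu_0$. ∎

The next lemma passes from the resolvent to the dynamics. It holds for any filtration.

**Lemma 3.** *Suppose that $H$ has purely absolutely continuous spectrum, and let $n_f$ be the density of the spectral measure of $f$. Let $V\ge0$ be finite and measurable. Suppose that for each $f\in\mathcal H_c$ and $\gamma>0$,*
$$\Phi_\gamma(\lambda):=\frac\eta\pi\,\mathsf E\int_0^\infty e^{-2\gamma\eta t}|R_\lambda f|^2dt\ \longrightarrow\ \frac{n_f(\mu)}{1+\gamma V(\mu)},\qquad\eta\downarrow0,\tag{15}$$
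*for almost every $\mu$. Then (6) holds.*

*Proof.* We have $0\le\Phi_\gamma\le\Phi_0$. The function $\Phi_0$ is the Poisson integral of $n_f$, so it tends to $n_f$ almost everywhere and in $L_1(\mathbb R)$. Hence (15) can be integrated over $\mu$.

Put $f_\tau=e^{-i\tau H}f$, $\varepsilon=2\gamma\eta$ and $J_\varepsilon(s)=(e^{-\varepsilon X}f_{s/\varepsilon},f_{s/\varepsilon})$. By Plancherel's theorem,
$$\int_{\mathbb R}\Phi_\gamma\,d\mu=2\eta\int_0^\infty e^{-2\eta\tau}(e^{-\varepsilon X}f_\tau,f_\tau)\,d\tau=\frac1\gamma\int_0^\infty e^{-s/\gamma}J_\varepsilon(s)\,ds.$$
Thus, for every $\gamma>0$,
$$\int_0^\infty e^{-s/\gamma}J_\varepsilon(s)\,ds\ \longrightarrow\ \int_0^\infty e^{-s/\gamma}(e^{-sV(H)}f,f)\,ds,\qquad\varepsilon\downarrow0.$$
These are uniformly bounded quadratic forms in $f$, so the relation extends to all $f\in\mathcal H$.

For $f\in D(H)$,
$$\Big|\frac d{d\tau}(e^{-\varepsilon X}f_\tau,f_\tau)\Big|=2\big|\operatorname{Im}h(f_\tau,e^{-\varepsilon X}f_\tau)\big|\le2\varepsilon\|\ell f_\tau\|\,\|f\|.$$
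The norm $\|\ell f_\tau\|$ is bounded because $h(f_\tau,f_\tau)$ is constant. So the functions $J_\varepsilon$ are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem and uniqueness for the Laplace transform give $J_\varepsilon(s)\to(e^{-sV(H)}f,f)$ for every $s>0$.

Taking $\varepsilon=s/\tau$, we see that the self-adjoint contractions
$$U_\tau(s)=e^{i\tau H}e^{-sX/\tau}e^{-i\tau H}$$
converge weakly to $e^{-sV(H)}$. Since $U_\tau(s)^2=U_\tau(2s)$, they converge strongly. The Stone–Weierstrass theorem gives (6) for $G$ vanishing at infinity. For bounded continuous $G$, apply this to $G(t)e^{-t}$ and $e^{-t}$. We obtain (6) on the dense range of $e^{-V(H)}$, and hence everywhere. ∎

*Proof of Theorem 2.* We keep the notation of the proof of Theorem 1 and verify (15). For $\mu<\mu_0$ the limit and $n_f(\mu)$ both vanish, so let $\mu>\mu_0$. Constants below may depend on $\mu$, but not on $\eta\in(0,1]$.

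*Step 1. Bounds and boundary values.* Since $A$ is self-adjoint, $\langle\bar M\,AM\rangle$ is real. Also $\langle AM\rangle=0$. Inserting (4) in these two relations, we obtain
$$\langle|M|^2v\rangle=\langle(\mu-q)v\rangle-\eta\langle\rho\rangle,\qquad \langle a^2\rangle=\langle v^2\rangle+\langle q+\beta^2\rangle-\mu.\tag{16}$$
The second identity gives $\|\rho\|_2\le\|v\|_2+C$. The first then gives $\|v\|_3^3\le\langle|M|^2v\rangle\le C(1+\|v\|_3)$. Hence
$$\|v\|_3+\|a\|_2+\langle|a|v^2\rangle\le C.\tag{17}$$

Expanding $M$ in powers of $(\lambda-i)/(\lambda+i)$, we can choose a jointly measurable version of $M(x,\lambda)$ that is holomorphic, with nonnegative imaginary part, for almost every $x$. By the theorems of Fatou and Fubini, for almost every $\mu$ it has a finite limit $p$-almost everywhere as $\eta\downarrow0$.

Fix such a $\mu$, and denote the limits of $v,a$ by $v_0,a_0$. They satisfy (17) by Fatou's lemma. Uniform integrability gives
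$$v\to v_0\ \text{ in }L_2(p),\qquad a\to a_0\ \text{ and }\ av\to a_0v_0\ \text{ in }L_1(p).\tag{18}$$

*Step 2. The function $v_0$ is not zero.* The real part of (4) says that $\rho$ solves (4) with $\lambda$ replaced by $\mu$ and $q$ by $q+v^2$. Formula (9) for these data gives
$$h_\mu(z,z)+\mathsf E\int_0^\infty v^2|z|^2dt\ge0,\qquad z\in W_0.$$
The set $W_0\cap\mathcal H_c$ is dense in $W_0$, as one sees by cutting off in $t$ and truncating the modulus. Since $\mu>\mu_0$, it contains some $z$ with $h_\mu(z,z)<0$. For this $z$, the second term is at most $C\langle v^2\rangle$. Thus $\langle v^2\rangle$ is bounded away from zero, and $v_0\ne0$ by (18).

*Step 3. The limiting equation.* Consider the closed form of $-A$ on real functions,
$$\mathcal E(\phi,\chi)=\lim_{t\downarrow0}\frac1{2t}\,\mathsf E\big[(\phi(\theta_t)-\phi(\theta_0))(\chi(\theta_t)-\chi(\theta_0))\big].$$
Write $\mathcal E[\phi]=\mathcal E(\phi,\phi)$. Composition with a 1-Lipschitz function does not increase $\mathcal E[\phi]$. In particular, the truncations of $\phi\in D(\mathcal E)$ converge to $\phi$ in the form norm.

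On the space $\mathcal D=\{\phi\in D(\mathcal E):\langle|a_0|\phi^2\rangle<\infty\}$ define
$$Q(\phi,\chi)=\mathcal E(\phi,\chi)-2\langle a_0\phi\chi\rangle.$$
By (11), $\mathcal E[\phi]\ge2\langle a\phi^2\rangle$. Hence $Q[\phi]\ge0$, first for bounded $\phi$ by (18), and then on $\mathcal D$ by truncation. So $\mathcal N=\{\phi\in\mathcal D:Q[\phi]=0\}$ is a linear space, and $Q(\phi,\cdot)=0$ for $\phi\in\mathcal N$. Moreover, $\phi\in\mathcal N$ implies $|\phi|\in\mathcal N$.

Let $0\le\phi\in\mathcal N$. We use the logarithmic test from the strong maximum principle for integrable potentials (see [18]). Put $\chi=1/(\phi+\varepsilon)$ with $\varepsilon>0$. For $x,y>0$ we have $(\log x-\log y)^2\le(x-y)(1/y-1/x)$. Therefore
$$\mathcal E[\log(1+\phi/\varepsilon)]\le-\mathcal E(\phi,\chi)=-2\langle a_0\phi\chi\rangle\le2\|a_0\|_1.$$
As $\varepsilon\downarrow0$, the functions $\min\{1,n^{-1}\log(1+\phi/\varepsilon)\}$ converge in $L_2(p)$ to the indicator of $\{\phi>0\}$. By lower semicontinuity, the energy of this indicator is at most $2\|a_0\|_1/n^2$ for every $n$. The indicator thus belongs to $\ker A$ and is constant.

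Applying this to positive and negative parts, we see that each nonzero element of $\mathcal N$ is either positive almost everywhere or negative almost everywhere. So $\phi\mapsto\langle\phi\rangle$ is injective on $\mathcal N$, and $\dim\mathcal N\le1$.

*Step 4. The velocity.* For $\gamma\ge0$ put
$$w=\eta\int_0^\infty e^{-2\gamma\eta t}P_t1\,dt,\qquad\text{so that}\qquad(A+2a-2\gamma\eta)w=-\eta.\tag{19}$$
By (10), $w=v$ for $\gamma=0$, and $0\le w\le v$ in general. By (17),
$$\mathcal E[w]\le2\langle|a|v^2\rangle+\eta\langle v\rangle\le C.$$

Let $r$ be a weak limit of $w/v$ in $L_2(p)$ along a sequence $\eta\downarrow0$. Since $0\le w/v\le1$, the convergence is also weak-* in $L_\infty(p)$. By (18), $w\to rv_0$ weakly in $L_2(p)$, and hence weakly in $D(\mathcal E)$.

Testing (19) with a bounded $\chi\in D(\mathcal E)$ and using (18), we get $Q(rv_0,\chi)=0$. Taking for $\chi$ the truncations of $rv_0$ shows that $rv_0\in\mathcal N$. The case $\gamma=0$ gives $v_0\in\mathcal N$. By Steps 2 and 3, $v_0>0$ almost everywhere and $r$ is constant.

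To find $r$, pair (19) with $v$ and (10) with $w$. This gives $\langle w\rangle+2\gamma\langle vw\rangle=\langle v\rangle$. Passing to the limit determines $r$ independently of the sequence. With $V$ as in (7), we conclude that
$$w/v\to(1+\gamma V(\mu))^{-1}\quad\text{weak-* in }L_\infty(p).\tag{20}$$

*Step 5. Verification of (15).* Let $f\in\mathcal H_c$ vanish after time $T$. Put $y=R_\lambda f$ and $k(x)=\mathsf E[|y(T)|^2\mid\theta_T=x]$. By (5), (12) and (13),
$$\pi\Phi_\gamma(\lambda)=e^{-2\gamma\eta T}\langle kw\rangle+O(\eta).$$
By (5), $\lambda\mapsto y(T)$ is a bounded holomorphic function with values in the Hilbert space $L_2(\Omega)$. By Fatou's theorem for such functions, it has strong boundary values for almost every $\mu$.

For these $\mu$, the function $k$ has a limit $k_0$ in $L_1(p)$. By (14), $\|k\|_2\le C$. Together with (17), this bounds $kv$ in $L_{6/5}(p)$, so $kv\to k_0v_0$ in $L_1(p)$. Now (20) gives
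$$\pi\Phi_\gamma(\lambda)\to\frac{\langle k_0v_0\rangle}{1+\gamma V(\mu)}.$$
The case $\gamma=0$ shows that $\langle k_0v_0\rangle=\pi n_f(\mu)$ almost everywhere. This proves (15), and Lemma 3 gives (6).

It remains to prove (8). From (16), (18) and Fatou's lemma,
$$\langle v_0^2\rangle\ge\mu-\langle q+\beta^2\rangle,\qquad\langle v_0^3\rangle\le(\mu-\operatorname{ess\,inf}q)\langle v_0\rangle.$$
Combining these with $\langle v_0\rangle^2\le\langle v_0^2\rangle$ and $\langle v_0^2\rangle^2\le\langle v_0\rangle\langle v_0^3\rangle$, respectively, gives the two bounds. ∎

*Proof of Theorem 3.* Multiplication by $\exp(i\int_0^t\operatorname{Im}b\,ds)$ is unitary, commutes with $X$, and changes neither $|\psi|$ nor $m$. So we may assume that $b$ is real. Then $m=\mathsf E\,\ell\psi(+0)$. By (3), $v:=\operatorname{Im}m=\eta\|\psi\|^2$.

Let $\eta>0$. Denote by $\psi^k$ the copy of $\psi$ on $[k,\infty)$ built from $\theta_k,\theta_{k+1},\dots$. It is independent of $\mathcal F_{k-1}$. Suppose that $y\in W$ and $h_\lambda(y,z)=(f,z)$ for all $z\in W_0$. Apply Green's formula to $y$ and $\psi^k$ on $[k,\infty)$. The terms at the later vertices have zero conditional expectation by (2), and we obtain
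$$\ell y(k-0)-my(k)=\mathsf E_{k-1}\int_k^\infty\psi^kf\,dt,\qquad k\in\mathbb N.\tag{21}$$
If $f=0$ on $[k,\infty)$, then $y=y(k)\psi^k$ there. Indeed, the difference $d$, extended by zero, satisfies $h_\lambda(d,d)=0$ by integration by parts, and the imaginary part gives $d=0$.

Put $\omega^2=\lambda-b^2-q$, $c=\cos\omega$, $s=\omega^{-1}\sin\omega$ and
$$\phi(t)=\cos\big(\omega(1-t)\big)-(m-b)\,\omega^{-1}\sin\big(\omega(1-t)\big).$$
By (21) with $f=0$, we have $\psi=\kappa\phi$ on $[0,1]$, where $\kappa=\psi(1)$ is a function of $\theta_0$. The equalities $\psi(0)=1$ and $m=\mathsf E\,\ell\psi(+0)$ become
$$\kappa\,(c-(m-b)s)=1,\qquad m=\big\langle b+\kappa(\omega^2s+(m-b)c)\big\rangle.\tag{22}$$
Let $N=\mathsf E\int_0^1|\psi|^2dt$ and $K=\langle|\kappa|^2\rangle$. Then $\|\psi\|^2=N+K\|\psi\|^2$, so
$$K<1,\qquad1-K=\eta N/v.\tag{23}$$

Let $Z$ be the set of real $\lambda$ for which $s=0$ almost everywhere. Differences of its points lie in $\pi^2\mathbb Z$, so $Z$ is closed and countable. Suppose that $|m(\lambda_n)|\to\infty$ as $\lambda_n\to\mu\in\mathbb R$. By (23), along a subsequence $\kappa$ has a weak limit $\kappa_0$ with $\|\kappa_0\|_2\le1$. Dividing (22) by $m$, we find $\kappa_0s=0$ and $\langle\kappa_0c\rangle=1$. Since $|c|=1$ where $s=0$, the Cauchy–Schwarz inequality gives $p(s=0)=1$. Thus $\mu\in Z$.

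Consequently, let $\mu$ range over a compact set disjoint from $Z$, and let $0<\eta\le1$. Then $m$ and $\phi$ are uniformly bounded, and so is $\sup_t\mathsf E|\psi(t)|^2$, because $K<1$.

Take $f\in\mathcal H_c$ vanishing after an integer time $T$, and put $y=R_\lambda f$. The right-hand side of (21) is bounded by a nonrandom constant. Solving the equation backwards from $k+1$, we therefore get
$$y(t)=y(k+1)\phi(t-k)+O(1),\qquad k\le t\le k+1,$$
with $\phi$ evaluated at the state $\theta_k$. In particular, $|y(k+1)|\le|\kappa(\theta_k)|\,(|y(k)|+C)$. Independence and $K<1$ give $\|y(k)\|_{L_2(\Omega)}\le Ck$. Hence $\mathsf E|y(t)|^2$ is uniformly bounded on $[0,T]$, and $(R_\lambda f,f)$ is uniformly bounded. The spectrum is therefore absolutely continuous outside $Z$.

An eigenfunction $y$ with eigenvalue in $Z$ would vanish at all integers, since $y(0)=0$ and $s=0$. It would satisfy
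$$|y'(k+1-0)|^2=|y'(k+0)|^2=2\int_k^{k+1}|y'|^2dt.$$
By (2) and Jensen's inequality, the expectations of these quantities do not decrease with $k$. As $y'\in\mathcal H$, this forces $y=0$. So there is no singular spectrum.

Finally, let $\mu\notin Z$ be such that $m(\mu+i0)$ exists and is finite, which holds almost everywhere. For $y=R_\lambda f$ as above,
$$\pi\Phi_\gamma(\lambda)=e^{-2\gamma\eta T}\,w\,\mathsf E|y(T)|^2+O(\eta),$$
where
$$w:=\eta\,\mathsf E\int_0^\infty e^{-2\gamma\eta t}|\psi|^2dt=\frac{(1+O(\eta))\,\eta N}{1-e^{-2\gamma\eta}K},\qquad w\le v.$$
If $v\to0$, then $\Phi_\gamma\to0$ for all $\gamma\ge0$. So $n_f=0$ almost everywhere on the set of such $\mu$, and (15) holds there with $V=0$.

Suppose instead that $v\to v_0>0$. At $\eta=0$ the quantities $c,s$ are real and $c^2+\omega^2s^2=1$. Hence $c-(m-b)s$ stays uniformly away from zero as $\eta\downarrow0$. By (22), $N\to N_0\in(0,\infty)$. By (23), $w/v\to(1+2\gamma v_0/N_0)^{-1}$. Comparison with $\gamma=0$ gives (15) with $V=2v_0/N_0$, and Lemma 3 completes the proof. ∎

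&nbsp;

**Example 1.** Let the state be drawn anew from $p$ at the jump times of a Poisson process of rate $\nu>0$. This is the continuous-time version of the model in [5]. Condition (C) holds with $Ag=\nu(\langle g\rangle-g)$. Put $d=q+(\beta+\nu/2)^2$ and $z=\lambda+\nu\langle M\rangle$. With the principal square root, (4) reduces to one scalar equation:
$$M=\beta+\frac\nu2+i\sqrt{z-d},\qquad z=\lambda+\nu\langle\beta\rangle+\frac{\nu^2}2+i\nu\big\langle\sqrt{z-d}\big\rangle,\qquad\operatorname{Im}z>0.$$
The velocity is given by (7) with $v_0=\operatorname{Re}\sqrt{z(\mu+i0)-d}$. If $b$ and $q$ are constant, then $V=2\sqrt{\mu-q-\beta^2}$, so the lower bound in (8) is attained.

**Remark 1.** Reversibility cannot simply be omitted from Theorem 2. Let $\theta_t=\theta_0+t\pmod1$ with $\theta_0$ uniform. This is a stationary ergodic Markov process. Take $b=0$ and a smooth periodic $q$ whose Hill operator has a bounded spectral gap. Then $H$ is the direct integral over $\theta_0$ of Hill operators on the half-line with the Dirichlet condition.

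Inside the gap, the decaying Floquet solution has zeros. Placing the origin at one of them produces an isolated eigenvalue, which persists for nearby $\theta_0$. The states built from these eigenfunctions never move away from the root.
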